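# The critical order of integration for grid-forming power-limiting droop control in lossy networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-limiting droop control is known to be globally stable, for all gains, on every lossless linearized network. We determine what replaces this guarantee when lines are lossy. We consider quasi-static networks with fixed voltage magnitudes and measure the effect of losses by the largest loop affinity of the power flow Jacobian. In the limiter, we replace the integrator by an integral of order $\alpha\in(0,1]$. For the power flow linearized at a loaded operating point, the resulting nonlinear control is globally asymptotically stable on all networks of affinity at most $F$, for all sizes, gains, and feasible loads, if and only if
$$\alpha\le\alpha^\star=1-\frac2\pi\arctan\frac{F}{2\pi}.$$
For $F>0$, the same exponent constrains every limiter that acts linearly on the converter's own power while a limit is active. If such a limiter is stable on all these networks, then after a sustained frequency drop the energy it delivers above its limit is at least of order $T^{1-\alpha^\star}$ along a sequence of times $T\to\infty$. The fractional limiter attains this bound. In particular, no tuning of a proportional-integral (PI) limiter is stable on all lossy networks, however small the losses. For a PI limiter with back-calculation and proportional gain below the droop coefficient, we give a sharp network-dependent gain bound for global convergence on linearized networks. Finally, for the nonlinear ac power flow with one unconstrained source, we give conditions, independent of the limiter gains, under which every solution that stays within prescribed angle bounds converges.

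**Index Terms:** Grid-forming control, power limiting, lossy networks, fundamental limitations

## I. Introduction

A grid-forming converter must synchronize with a network that it does not know while respecting the limits of the resource behind it. Power-limiting droop control does this by adding a PI limiter to the droop law [1]. Because the limiter is tuned before the network is known, the guarantee that matters is one that holds for a whole class of networks.

Iraniparast and Groß [2] proved such a guarantee. On a lossless linearized network, power-limiting droop control is a primal-dual flow in edge coordinates, and it is globally asymptotically stable for every graph and all gains. They later obtained semi-global exponential stability for a projection-free limiter [3]. Both proofs need a symmetric power flow Jacobian, and a loaded lossy network does not have one. Rotated power measurements are suggested in [3] for handling losses, but the quantity that the resource limits is active power.

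Lossy networks have no general energy function [4]. Unconstrained droop control can be analyzed without one because it is a first-order consensus system [5]. A converter at its limit, however, behaves like a double integrator. For identical linear agents on directed graphs, second-order consensus requires an eigenvalue condition [6] that can fail as the graph grows [7], and the admissible order of fractional consensus depends on the arguments of the eigenvalues [8]. Saddle-point dynamics can also fail on directed graphs [9]. These results do not cover heterogeneous converters that enter and leave their limits, and they do not identify what the best limiter can achieve.

We show that, for networks with fixed voltage magnitudes, the answer is governed by one exponent $\alpha^\star$. It depends only on a bound on the asymmetry of the Jacobian accumulated around loops. On linearized networks, a limiter that integrates to order $\alpha\le\alpha^\star$ recovers the guarantee of [2]: global stability for all graphs in the class and all gains. Every higher order fails (Theorem 1). No linear limiter that is stable on the class clears overloads with a better exponent (Theorem 2). Lossless networks and lossy radial networks have $\alpha^\star=1$. The PI limiter is thus exactly critical, and its guarantee is lost under arbitrarily small losses in meshed networks (Corollary 1). We then give a sharp network-dependent gain bound for a PI limiter (Theorem 3) and a large-signal result for the nonlinear ac power flow (Theorem 4).

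Several tools come from elsewhere. The sector bound in Lemma 1 and its proof are due to Ohga, Ito, and Kolchinsky [10], who found it in stochastic thermodynamics. Our multiplier is of Zames–Falb type [11], and identity (14) is standard for time-fractional equations [12]. Constant-phase loop shaping goes back to Bode [13], and the conformal mapping argument follows the approach to gain margins in [14].

Sec. II gives the model and the main results, which are proved in Sec. III. Sec. IV treats PI tuning and the ac power flow. Sec. V works through three examples, and Sec. VI concludes.

### Notation

The imaginary unit is $\imath$, the vector of ones is $\mathbb 1$, and $|\cdot|$ is the Euclidean norm. Vector inequalities are componentwise. We write $(f*x)(t)=\int_0^tf(t-r)x(r)\,dr$ and $h_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$. The kernel $h_\alpha$ has Laplace transform $s^{-\alpha}$, and $h_\alpha*h_{\alpha'}=h_{\alpha+\alpha'}$. The constant $C$ may change from line to line.

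## II. Network model and control

### A. Network model

Consider a connected simple graph with buses $\mathcal N=\{1,\dots,n\}$, $n\ge2$, and lines $\mathcal E$. Each bus has a converter with fixed voltage magnitude, angle $\theta_i$, and frequency deviation $\omega_i=\dot\theta_i$. With $\theta_{ij}=\theta_i-\theta_j$, the converter powers are
$$P_i=P_{L,i}+\sum_{j:\{i,j\}\in\mathcal E}\big(b_{ij}\sin\theta_{ij}+g_{ij}(1-\cos\theta_{ij})\big).\tag{1}$$
Here $P_L$ is a constant load, $b_{ij}=b_{ji}>0$, and $g_{ij}=g_{ji}\ge0$. The ratio $g_{ij}/b_{ij}$ is the $R/X$ ratio of the line.

We consider operating points $\theta^\circ$ at which the synchronizing coefficients
$$a_{ij}=b_{ij}\cos\theta^\circ_{ij}+g_{ij}\sin\theta^\circ_{ij}$$
are positive in both directions of every line. Linearizing (1) and absorbing constants into $P_L$ gives
$$P=L\theta+P_L,\qquad (L\theta)_i=\sum\nolimits_j a_{ij}(\theta_i-\theta_j).\tag{2}$$
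The model of [2] is the case $a_{ij}=a_{ji}$. In general, $L$ is the Laplacian of a strongly connected directed graph. Hence $\ker L=\operatorname{span}(\mathbb 1)$, and the range of $L$ is $w^\perp$ for a vector $w>0$ of loss factors. Let $W=\operatorname{diag}(w)$.

**Definition 1 (Loop affinity and critical order).** The affinity of an oriented simple cycle $c$ is
$$\mathcal F_c=\sum_{(i,j)\in c}\log\frac{a_{ij}}{a_{ji}}=2\sum_{(i,j)\in c}\operatorname{artanh}\Big(\frac{g_{ij}}{b_{ij}}\tan\theta^\circ_{ij}\Big).\tag{3}$$
Let $\mathcal F(L)=\max_c\mathcal F_c$, with $\mathcal F(L)=0$ for a tree. For $F\ge0$, define
$$\phi=\arctan\frac F{2\pi},\qquad \alpha^\star=1-\frac{2\phi}\pi.\tag{4}$$

### B. Objective and preliminary results

Converter $i$ has a droop coefficient $m_i>0$, a setpoint $P_i^\star$, and finite limits $P_{\ell,i}$ and $P_{u,i}$. Let $\operatorname{sat}_i$ be the projection onto $[P_{\ell,i},P_{u,i}]$. The control should solve the constrained flow problem of [2], weighted by the loss factors:
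$$\min_{\theta,P}\ \tfrac12\sum\nolimits_iw_im_i(P_i-P_i^\star)^2\quad\text{s.t.}\quad P=L\theta+P_L,\quad P_\ell\le P\le P_u.\tag{5}$$

**Assumption 1 (Feasibility).** $P_\ell<P^\star<P_u$ and $w^{\mathsf T}P_\ell<w^{\mathsf T}P_L<w^{\mathsf T}P_u$.

**Proposition 1 (Steady state).** Under Assumption 1, there is a unique $\omega_s\in\mathbb R$ such that
$$P^s_i=\operatorname{sat}_i(P_i^\star-\omega_s/m_i),\qquad \mu^s_i=m_i(P_i^\star-P^s_i)-\omega_s\tag{6}$$
satisfy $w^{\mathsf T}P^s=w^{\mathsf T}P_L$. The vector $P^s$ solves (5), and at least one $P_i^s$ lies strictly between its limits.

*Proof.* Converter $i$ is strictly between its limits for $\omega_s$ in an open interval containing $0$. On the union of these intervals, $w^{\mathsf T}P^s$ decreases strictly and continuously from $w^{\mathsf T}P_u$ to $w^{\mathsf T}P_\ell$. Outside the union it equals one of these two values. This gives a unique $\omega_s$, which lies in the union. Since $\mu_i^s$ belongs to the normal cone of $[P_{\ell,i},P_{u,i}]$ at $P^s_i$, equations (6) give the KKT conditions of (5). ∎

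### C. Networked dynamics

With $[x]_+=\max\{x,0\}$, the control studied in [2] is
$$\omega_i=m_i(P_i^\star-P_i)-k_{P,i}[P_i-P_{u,i}]_++k_{P,i}[P_{\ell,i}-P_i]_+-\mu_{u,i}+\mu_{\ell,i}.\tag{7}$$
The states $\mu_{u,i}$ and $\mu_{\ell,i}$ integrate $k_{I,i}(P_i-P_{u,i})$ and $k_{I,i}(P_{\ell,i}-P_i)$ and are projected onto $\mathbb R_{\ge0}$.

We use back-calculation in place of projection, as in [3], with one signed integrator of adjustable order. Fix $\alpha\in(0,1]$, write $h=h_\alpha$, and let
$$\begin{aligned}
y_i&=\operatorname{sat}_i(P_i+\xi_i/k_{P,i}), & e_i&=P_i-y_i,\\
\xi_i&=\xi_i^0+k_{I,i}\,h*e_i, & \mu_i&=k_{P,i}e_i+\xi_i,\\
\omega_i&=m_i(P_i^\star-P_i)-\mu_i,
\end{aligned}\tag{8}$$
where $k_{P,i},k_{I,i}>0$. Only the local power $P_i$ is measured.

By construction, $\mu_i$ lies in the normal cone of $[P_{\ell,i},P_{u,i}]$ at $y_i$. If $y_i$ is strictly between the limits, then $\mu_i=0$ and (8) is plain droop control. If $y_i=P_{u,i}$, then $e_i$ is the overload. For $\alpha=1$, (8) is a PI limiter.

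The function $\xi^0$ is the initial memory. We allow any locally absolutely continuous $\xi^0$ such that $\dot\xi^0$ is integrable on $(0,\infty)$ and $\dot\xi^0/h$ is bounded. A constant $\xi^0$ describes a start from a steady state. A bounded history on $[-A,0]$ adds a term with derivative $O(h(t)-h(t+A))$, which is also allowed.

We write $p=P-P^s$, $\tilde\xi=\xi-\mu^s$, $\tilde\omega=\omega-\omega_s\mathbb 1$, and
$$\rho(T)=\sup_{0\le t\le T}\big(|p(t)|+|\tilde\xi(t)|\big),\qquad \rho_0=\rho(0)+\int_0^\infty|\dot\xi^0|\,dt.$$
The steady state is *Lyapunov stable* if $\sup_T\rho(T)\to0$ as $\rho_0\to0$.

### D. Main results

**Theorem 1 (Critical order).** Let $F\ge0$ and consider (2) and (8).

(i) Let $\alpha\le\alpha^\star$. For every network with $\mathcal F(L)\le F$, all data satisfying Assumption 1, and all positive gains, there is a constant $C$ such that every solution satisfies
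$$\sup_T\rho(T)\le C\rho_0,\qquad P(t)\to P^s,\qquad \omega(t)\to\omega_s\mathbb 1,\qquad \xi(t)\to\mu^s.$$
Moreover, for each solution there is a constant $C'$ such that
$$\int_{t_1}^{t_2}(P_i-P_{u,i})\,dt\le C'(t_2-t_1)^{1-\alpha}\tag{9}$$
for all $i$ and $0\le t_1<t_2$. The same bound holds for $P_{\ell,i}-P_i$.

(ii) Let $\alpha>\alpha^\star$. For any positive gains $m,k_P,k_I$ shared by all converters, there are a network with $\mathcal F(L)\le F$ and data satisfying Assumption 1 whose steady state is not Lyapunov stable.

For $\alpha<1$, bound (9) allows the excess energy to grow slowly. To show that this cannot be avoided by linear design, we consider arbitrary transfer functions.

**Definition 2 (Admissible linear limiter).** A *linear limiter* is a law that, while the upper limit is active, maps $P_i-P_{u,i}$ to the change in $\omega_i$ through a transfer function $-K(s)$. We require $K$ to be meromorphic on $\operatorname{Re}s>0$, real on the real axis, not identically zero, and bounded as $s\to+\infty$.

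Fix $m>0$. For a set $\mathcal S\subsetneq\mathcal N$ of limited converters, let $K_i=K$ for $i\in\mathcal S$ and $K_i=m$ otherwise. The limiter is *$F$-admissible* if
$$\det\big(sI+\operatorname{diag}(K_i(s))L\big)\ne0\tag{10}$$
for every network with $\mathcal F(L)\le F$, every such $\mathcal S$, and every $s$ with $\operatorname{Re}s>0$ at which $K$ is finite.

**Theorem 2 (Limit on all linear limiters).** Let $F>0$ and let $K$ be $F$-admissible.

(i) The function $s^{\alpha^\star}K(s)$ is finite, positive, and nondecreasing on $(0,\infty)$. In particular, it has a limit $K_0\in[0,\infty)$ as $s\downarrow0$.

(ii) Suppose that a converter with this limiter starts at rest at its upper limit and stays in limited mode with bounded power. If its frequency settles at $\Delta>0$ below the initial value, then
$$\limsup_{T\to\infty}\frac1{T^{1-\alpha^\star}}\int_0^T(P_i-P_{u,i})\,dt\ \ge\ \frac{\Delta}{\Gamma(2-\alpha^\star)K_0}\in(0,\infty].\tag{11}$$

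The limiter (8) has $K=m+k_P+k_Is^{-\alpha}$. For $\alpha=\alpha^\star$, bound (9) matches the exponent in (11). A rational $K$ can remove the steady-state overload only if it has a pole at $0$, which part (i) excludes. For PI limiters, the instability also occurs in the nonlinear model.

**Corollary 1 (No universal PI tuning).** Fix positive gains $m,k_P,k_I$ and $\varepsilon>0$. There are an ac network (1), loads, and limits with a synchronous solution that is unstable both under (7) and under (8) with $\alpha=1$. At this solution Assumption 1 holds, and the affinity, all $R/X$ ratios, and all angle differences are at most $\varepsilon$.

## III. Stability analysis

### A. Overview and proof strategy

In a lossless network, the product of frequency error and power error is the derivative of an energy. With losses, its integral has no sign. We instead pair the frequency error with a derivative of order $1-\alpha$ of the power error. Define
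$$\mathcal Dx=\tfrac{d}{dt}(h*x),\qquad \mathcal Q_T(x)=\int_0^Tx\,\mathcal Dx\,dt.$$
The operator $\mathcal D$ has three useful properties. It turns the fractional integrator into an ordinary one, it preserves the sign contributed by the limits, and it makes the network passive when $\alpha\le\alpha^\star$. For the converse, we construct rings whose eigenvalues fill the sector $|\arg\lambda|<\phi$.

### B. A sector bound for the network

**Lemma 1 (Sector bound [10]).** If $\mathcal F(L)\le F$, then $\operatorname{Re}x^{\mathsf H}WLx\ge0$ and
$$|\operatorname{Im}x^{\mathsf H}WLx|\le\frac F{2\pi}\operatorname{Re}x^{\mathsf H}WLx\qquad\text{for all }x\in\mathbb C^n.\tag{12}$$

*Proof.* Let $A_{ij}=w_ia_{ij}+w_ja_{ji}$ and $J_{ij}=w_ia_{ij}-w_ja_{ji}$. Orient each line so that $J_{ij}\ge0$. Since $w^{\mathsf T}L=0$, the flow $J$ is a circulation, and summing over lines gives
$$x^{\mathsf H}WLx=\tfrac12\sum A_{ij}|x_i-x_j|^2-\imath\sum J_{ij}\operatorname{Im}(\bar x_ix_j).$$
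Decompose $J$ into positive flows $J_c$ along simple directed cycles.

For each such cycle, $\sum_{(i,j)\in c}\operatorname{Im}(\bar x_ix_j)$ is twice the signed area of the polygon with vertices $x_i$. The isoperimetric and Cauchy–Schwarz inequalities bound its modulus by
$$\frac1{2\pi}\Big(\sum_{(i,j)\in c}|x_i-x_j|\Big)^2\le\frac1{2\pi}\sum_{(i,j)\in c}\frac{J_{ij}}{A_{ij}}\ \sum_{(i,j)\in c}\frac{A_{ij}}{J_{ij}}|x_i-x_j|^2.$$
Since $J_{ij}/A_{ij}=\tanh\big(\frac12\log\frac{w_ia_{ij}}{w_ja_{ji}}\big)$, the first sum on the right is at most $\mathcal F_c/2\le F/2$. Multiplying by $J_c$ and summing over cycles gives (12). ∎

### C. Fractional inequalities

We call a function $x$ on $[0,\infty)$ *regular* if it is locally absolutely continuous and $\dot x/h$ is essentially bounded on bounded intervals.

**Lemma 2 (Solutions).** With either (1) or (2), the dynamics (8) have a unique continuous solution on $[0,\infty)$, and all signals are regular.

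*Proof.* Integrating the angle equation gives a Volterra equation for $(\theta,\xi)$ with locally integrable kernels and globally Lipschitz nonlinearities. Picard iteration gives a unique continuous solution, and $\theta$ and $P$ are then $C^1$.

Let $q(t)=|\xi(t+\epsilon)-\xi(t)|/\epsilon$ for $0<\epsilon\le1$. The kernel $h$ is nonincreasing and $e$ is Lipschitz in $(P,\xi)$. Hence $q\le Ch+C\,h*q$ on $(0,T]$, with $C$ independent of $\epsilon$. Iterating gives $q\le\sum_{l\ge1}C^lh_{l\alpha}\le C'h$ on $(0,T]$. Thus $\xi$ is regular, and so is every Lipschitz function of $(P,\xi)$. ∎

**Lemma 3 (Properties of $\mathcal D$).** Let $x$ be scalar and regular.

(i) We have
$$\mathcal Dx(t)=h(t)x(0)+(h*\dot x)(t)=h(t)x(t)+\int_0^t|h'(r)|\big(x(t)-x(t-r)\big)dr,\tag{13}$$
$$\mathcal Q_T(x)=\frac12\int_0^T\big(h(t)+h(T-t)\big)x(t)^2dt+\frac12\iint_{0<u<t<T}|h'(t-u)|\big(x(t)-x(u)\big)^2du\,dt.\tag{14}$$

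(ii) If $x$ is bounded and uniformly continuous and $\sup_T\mathcal Q_T(x)<\infty$, then $x(t)\to0$.

(iii) $|\int_0^Th\dot x\,dt|\le C\sup_{[0,T]}(|x|+|\dot x|)$, where $C$ depends only on $\alpha$.

(iv) Let $\alpha<1$, and let hats denote Fourier transforms of restrictions to $[0,T]$. Then
$$\int_0^Tx\,(h*v)\,dt=\frac1{2\pi}\int_{\mathbb R}(\imath\sigma)^{-\alpha}\,\overline{\hat x}\hat v\,d\sigma,\qquad \int_0^Tx\,\mathcal Dv\,dt=\frac1{2\pi}\int_{\mathbb R}(\imath\sigma)^{1-\alpha}\,\overline{\hat x}\hat v\,d\sigma.\tag{15}$$
The first identity holds for all bounded measurable $x,v$, and the second for regular $x,v$.

*Proof.* (i) The second equality in (13) is an integration by parts. Applying it to $x$ and to $x^2$ gives
$$2x\mathcal Dx=\mathcal D(x^2)+hx^2+\int_0^t|h'(r)|\big(x(t)-x(t-r)\big)^2dr.$$
Integration over $[0,T]$ yields (14).

(ii) For $\alpha=1$ this is Barbalat's lemma. Let $\alpha<1$ and suppose that $x(t_l)\to c\ne0$ with $t_l\to\infty$. A subsequence of $x(t_l+\cdot)$ converges locally uniformly. The tail of the double integral in (14) vanishes, so the limit is the constant $c$. The term with $h(T-t)$ then gives $\liminf_l\mathcal Q_{t_l}(x)\ge\frac12c^2\int_0^Ah$ along this subsequence, for every $A$. This is impossible because $\int_0^\infty h=\infty$.

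(iii) Bound the integral directly on $[0,1]$. On $[1,T]$, integration by parts gives the bound $2h(1)\sup|x|$.

(iv) Replace $h$ by $\exp(-\epsilon t)h$, whose transform is $(\epsilon+\imath\sigma)^{-\alpha}$, and apply Fourier inversion. Then let $\epsilon\to0$ by dominated convergence. For the second identity, use that $\hat x$ and $\hat v$ are $O(1/(1+|\sigma|))$. ∎

### D. An estimate for the converters

The next result isolates what we need from the network. It will be used for both power flow models.

**Proposition 2 (Convergence from a network inequality).** Let $P^s$ and $\mu^s$ be given by (6) for some $\omega_s$, and consider regular signals that satisfy (8) on $[0,\bar T)$. Suppose that there are $w>0$, $\gamma<1$, and $C_0$ such that $|\dot p|\le C_0(|p|+|\tilde\xi|)$ and
$$\int_0^T\tilde\omega^{\mathsf T}W\mathcal Dp\,dt\ge-C_0\rho_0\rho(T)-\gamma\sum\nolimits_iw_im_i\mathcal Q_T(p_i)\tag{16}$$
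for all $T<\bar T$. Then $\rho(T)\le C\rho_0$, where $C$ depends only on $w$, $\gamma$, $C_0$, $\alpha$, and the gains. If $\bar T=\infty$, then $p\to0$, $e\to0$, $\omega$ is uniformly continuous, and (9) holds for both limits.

*Proof.* Drop the index $i$ and let $\tilde y=y-P^s$ and $\tilde\mu=\mu-\mu^s$. Then
$$-\tilde\omega=mp+\tilde\mu,\qquad p=\tilde y+e,\qquad \tilde\mu=k_Pe+\tilde\xi.$$
The normal cone property gives $\mu(t)\tilde y(t)\ge0$ and $\mu(t)(y(t)-y(t-r))\ge0$. By (13), $\mu\mathcal D\tilde y\ge0$. Likewise $-\mu^s\tilde y\ge0$, so
$$-\int_0^T\mu^s\mathcal D\tilde y\,dt=\big(h*(-\mu^s\tilde y)\big)(T)\ge0.$$
Thus $\int_0^T\tilde\mu\mathcal D\tilde y\,dt\ge0$. Since $k_I\mathcal De=\dot\xi-\dot\xi^0$, we obtain
$$-\int_0^T\tilde\omega\,\mathcal Dp\,dt\ge m\mathcal Q_T(p)+k_P\mathcal Q_T(e)+\frac{\tilde\xi(T)^2-\tilde\xi(0)^2}{2k_I}-\frac1{k_I}\int_0^T\tilde\xi\,\dot\xi^0dt.$$
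Sum over the converters with weights $w_i$ and use (16). The result is
$$\sum\nolimits_i\big(\mathcal Q_T(p_i)+\mathcal Q_T(e_i)\big)+|\tilde\xi(T)|^2\le C\rho_0\rho(T).\tag{17}$$

For $1\le t\le T$, identity (14) gives $h(1)\int_{t-1}^t|p|^2\le2\sum_i\mathcal Q_t(p_i)$. With (17) and the bound on $\dot p$, this yields
$$|p(t)|^2\le\int_{t-1}^t\big(2|p|^2+|\dot p|^2\big)\le C\rho_0\rho(T).$$
For $t\le1$, the same bound follows from (17) and Grönwall's inequality. Hence $\rho(T)^2\le C\rho_0\rho(T)$, which is the first claim.

Now let $\bar T=\infty$. For a nonnegative, nonincreasing, locally integrable kernel $f$ and a bounded $x$,
$$|(f*x)(t+r)-(f*x)(t)|\le2\sup|x|\int_0^rf.\tag{18}$$
Since $e$ and $\dot p$ are bounded, $\xi$ and $p$ are uniformly continuous, and so are $e$ and $\omega$. By (17) and Lemma 3(ii), $p\to0$ and $e\to0$.

Finally, $P_i-P_{u,i}\le e_i$ and $P_{\ell,i}-P_i\le-e_i$. For $\alpha<1$,
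$$k_{I,i}\int_0^te_i=h_{1-\alpha}*(\xi_i-\xi_i^0),$$
so (18) gives (9). For $\alpha=1$, the same integral equals the bounded function $\xi_i-\xi_i^0$. ∎

### E. Extremal networks

**Lemma 4 (Rings fill the sector).** Let $F>0$. Every $\lambda\ne0$ with $|\arg\lambda|<\phi$ is an eigenvalue of the Jacobian $L_{\mathrm r}$ of a ring with $\mathcal F(L_{\mathrm r})\le F$. The $R/X$ ratios and angle differences can be taken arbitrarily small.

*Proof.* Take a ring with buses $A_1,B_1,\dots,A_N,B_N$. Set $\theta^\circ=\delta$ at the buses $A_l$ and $\theta^\circ=0$ at the buses $B_l$. All lines have $b\cos\delta=a$. The lines $B_lA_{l+1}$ are lossless. The lines $A_lB_l$ have $g/b=\tan\delta=\sqrt\beta$, where $\beta=\tanh(F'/(2N))$ and $0\le F'\le F$. Their coefficients are $a(1\pm\beta)$, so the affinity is $F'$.

On vectors proportional to $\exp(\imath ql)$, with $q=2\pi/N$, the Jacobian acts as
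$$a\begin{bmatrix}2+\beta&-(1+\beta)-\exp(-\imath q)\\-(1-\beta)-\exp(\imath q)&2-\beta\end{bmatrix}.$$
The eigenvalues of this matrix satisfy
$$\lambda(4a-\lambda)=2a^2(1-\cos q-\imath\beta\sin q).\tag{19}$$
As $N\to\infty$, the root of smaller modulus is
$$\lambda=\frac{a\pi^2}{N^2}\Big(1-\imath\frac{F'}{2\pi}+o(1)\Big).\tag{20}$$
It is continuous in $F'$ and positive at $F'=0$, and its conjugate is also an eigenvalue of $L_{\mathrm r}$. Hence any given argument in $(-\phi,\phi)$ is attained for all large $N$. The modulus is set by $a$, and $\beta\to0$ as $N\to\infty$. ∎

Assumption 1 requires a converter that is not limited. We attach one, with droop coefficient $m'$, to the first ring bus through an unloaded lossless line of weight $a'$. This does not change the affinity. Let all ring converters use $K$, and set $z(s)=s/K(s)$. Where $z$ is finite and nonzero, a Schur complement shows that the determinant in (10) vanishes exactly when
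$$\det\Big(L_{\mathrm r}+z(s)I+\frac{a's}{a'm'+s}\operatorname{diag}(1,0,\dots,0)\Big)=0.\tag{21}$$
The last term tends to zero locally uniformly on $\operatorname{Re}s>0$ if $a'\to0$ or $m'\to\infty$.

### F. Proofs of the main results

*Proof of Theorem 1(i).* We have $\dot p=L\tilde\omega$, which gives the bound on $\dot p$ required by Proposition 2. Since $w^{\mathsf T}p(0)=0$, we can write $Wp(0)=L^{\mathsf T}v$ with $|v|\le C\rho_0$. By (13),
$$\int_0^T\tilde\omega^{\mathsf T}W\mathcal Dp\,dt=\int_0^T\tilde\omega^{\mathsf T}WL\,(h*\tilde\omega)\,dt+\int_0^Th\,v^{\mathsf T}\dot p\,dt.$$
By Lemma 3(iii), the second term is at least $-C\rho_0\rho(T)$.

For $\alpha<1$, (15) expresses the first term as the integral of $\frac1{2\pi}(\imath\sigma)^{-\alpha}x^{\mathsf H}WLx$, where $x(\sigma)$ is the transform of $\tilde\omega$. By Lemma 1, the argument of this number has modulus at most $\alpha\pi/2+\phi\le\pi/2$. The first term is therefore nonnegative.

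For $\alpha=1$ we have $F=0$, and Lemma 1 shows that $WL$ is symmetric and positive semidefinite. The first term is then $\frac12x^{\mathsf T}WLx\ge0$ with $x=\int_0^T\tilde\omega\,dt$.

Thus (16) holds with $\gamma=0$, and Proposition 2 applies. It remains to identify the limits of $\omega$ and $\xi$. Barbalat's lemma gives $L\tilde\omega=\dot p\to0$. Choose $i$ with $P_i^s$ strictly between its limits. Since $y_i=P_i-e_i\to P^s_i$, eventually $\mu_i=0=\mu_i^s$, and so $\tilde\omega_i\to0$. Hence $\tilde\omega\to0$, and (8) gives $\xi\to\mu^s$. ∎

*Proof of Theorem 2.* The function $z=s/K$ is meromorphic and nonconstant. Suppose that $\lambda=-z(s_0)$ is finite and nonzero with $|\arg\lambda|<\phi$, for some $s_0$ with $\operatorname{Re}s_0>0$. Take the ring given by Lemma 4. Then $\det(L_{\mathrm r}+z(s)I)$ has an isolated zero at $s_0$. By Hurwitz's theorem, (21) has a root near $s_0$ for $m'=m$ and small $a'$. This contradicts admissibility.

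The image of the right half-plane under $-z$ is open in the Riemann sphere. It therefore also avoids the closure of the sector, including $0$ and $\infty$. Thus $z$ is holomorphic and zero-free, and
$$|\arg z(s)|<\pi-\phi=(1+\alpha^\star)\pi/2.$$
The function $f=z^{1/(1+\alpha^\star)}$ maps the right half-plane into itself and is positive on $(0,\infty)$. By Harnack's inequality, $f(s)/s$ is nonincreasing there. Since $s^{\alpha^\star}K(s)=(s/f(s))^{1+\alpha^\star}$, part (i) follows.

For (ii), let $E(T)$ be the integral in (11). Let $\hat E$ and $\hat\omega$ be the Laplace transforms of $E$ and of the frequency change. Then $s\hat\omega\to-\Delta$ as $s\downarrow0$, and
$$s^{2-\alpha^\star}\hat E(s)=\frac{-s\hat\omega(s)}{s^{\alpha^\star}K(s)}\longrightarrow\frac\Delta{K_0}.$$
If $E(T)\le cT^{1-\alpha^\star}$ for all large $T$, this limit is at most $c\,\Gamma(2-\alpha^\star)$. This proves (11). ∎

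*Proof of Theorem 1(ii).* Here $F>0$, and $K=m+k_P+k_Is^{-\alpha}$ violates Theorem 2(i). Hence (10) fails for some network, some $\mathcal S$, and some $s_0$. Set $P^\star=0$, $P_\ell=-\mathbb 1$, and $\omega_s=-m$. Let $P_{u,i}=1/2$ for $i\in\mathcal S$ and $P_{u,i}=2$ otherwise. Choose $P_L$ so that $P=P^s$ at $\theta^\circ$. Assumption 1 then holds. Near the steady state, exactly the converters in $\mathcal S$ are limited, and the dynamics are linear.

Suppose that the steady state is Lyapunov stable. Take $\xi^0=\mu^s$ and $\theta(0)=\theta^\circ+x_0$ with $x_0$ small. The solution stays in the linear regime, and $x=\theta-\theta^\circ-\omega_st\mathbb 1$ grows at most linearly. Its Laplace transform satisfies
$$\big(s_0I+\operatorname{diag}(K_i(s_0))L\big)\hat x(s_0)=x_0.$$
This holds for every small $x_0\in\mathbb R^n$, so the matrix is nonsingular, a contradiction. ∎

*Proof of Corollary 1.* Take a ring from Lemma 4 that has a nonreal eigenvalue and meets the bounds in the statement. Attach one converter by a line so weak that the principal submatrix $L_{\mathcal S}$ of the ring buses still has a nonreal eigenvalue $\lambda$. Multiply all admittances by $\epsilon^2$, and choose limits and loads as in the preceding proof.

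Let $x$ be the deviation of the ring angles relative to the attached converter. Let $\epsilon v$ be the deviation of the active integrators. Start the inactive integrators at zero, where they remain while the solution is near the steady state. In the time variable $\epsilon t$, both controls give
$$x'=-v+O(\epsilon|x|),\qquad v'=k_IL_{\mathcal S}x+O(|x|^2).$$
The linear system obtained by dropping the error terms has eigenvalues $\pm\sqrt{-k_I\lambda}$, one of which has positive real part. The Chetaev argument behind Lyapunov's indirect method [15, Thm. 4.7] requires only that the error terms be bounded by a sufficiently small multiple of $|(x,v)|$. It therefore gives instability for small $\epsilon$. ∎

## IV. Application to PI tuning and ac power flow

### A. A sharp gain bound for the PI limiter

By Corollary 1, the gains of a PI limiter must depend on the network. Two numbers suffice to describe this dependence. Let $d_i=m_i+k_{P,i}$ and $D=\operatorname{diag}(d_i)$. Let $\nu>0$ be the largest constant such that
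$$x^{\mathsf T}WLx\ge\nu\min_{c\in\mathbb R}\sum\nolimits_i\frac{w_i}{d_i}(x_i-c)^2\qquad\text{for all }x\in\mathbb R^n.$$
This is a guaranteed synchronization rate of plain droop control with coefficients $d_i$.

**Theorem 3 (PI gain bound).** Consider (2) and (8) with $\alpha=1$ and constant $\xi^0$. Let Assumption 1 hold, let $\mathcal F(L)\le F$ with $F>0$, and let $k_{P,i}<m_i$ for all $i$. If
$$\frac{k_{I,i}}{m_i+k_{P,i}}<\nu\Big(1+\frac{4\pi^2}{F^2}\Big)\qquad\text{for all }i,\tag{22}$$
then every solution satisfies $P\to P^s$, $\omega\to\omega_s\mathbb 1$, and $\xi\to\mu^s$.

For every $F>0$, multiplying the right-hand side of (22) by any constant greater than one admits networks with an exponentially unstable steady state.

*Proof.* We use a Popov multiplier with $\tau=\sin^2\phi/(2\nu)$. Condition (22) reads $\tau k_{I,i}<d_i/2$.

*Network.* Let $u=\tilde\omega+\frac12Dp$. Then $\dot p=L(u-\frac12Dp)$, which is a stable linear system on the range of $L$. In its response at frequency $\sigma$, we can write $p=Lx$, and $u$ equals $\imath\sigma x+\frac12Dp$ up to a multiple of $\mathbb 1$. With $p^{\mathsf H}Wx=A+\imath B$ and $U=p^{\mathsf H}WDp$,
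$$\operatorname{Re}\big[(1-\imath\tau\sigma)p^{\mathsf H}Wu\big]=\tau A\sigma^2-B\sigma+U/2.$$
Since $w^{\mathsf T}p=0$, the Cauchy–Schwarz inequality gives $A^2+B^2\le UA/\nu$. Lemma 1 then gives
$$B^2\le\sin^2\phi\,(A^2+B^2)\le2\tau AU,$$
so the quadratic in $\sigma$ is nonnegative. By Parseval's identity and causality, the map $u\mapsto p+\tau\dot p$ is passive. The state $p(0)$ is reachable from zero, so
$$\int_0^T(p+\tau\dot p)^{\mathsf T}Wu\,dt\ge-C\qquad\text{for all }T.\tag{23}$$

*Converters.* Drop the index $i$ and let $c=(m-k_P)/2>0$, so that $-u=cp+\tilde\mu$. Define
$$\Psi=\frac2{k_I}\max\{(P_u-P^s)\xi,\ (P_\ell-P^s)\xi\}\ge0.$$
If $\xi>0$ and $y<P_u$, then $\mu\le0$ and hence $e<0$. Thus $(y-P_u)e\ge0$ whenever $\xi>0$. Symmetrically, $(y-P_\ell)e\ge0$ whenever $\xi<0$. Almost everywhere on $\{\xi=0\}$ we have $e=0$ and $\dot\Psi=0$. Therefore $\dot\Psi\le2\tilde ye$, that is,
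$$p^2\ge e^2+\tilde y^2+\dot\Psi.$$
Using also $\tilde y\tilde\mu\ge0$, $\mu\dot y=0$, and $\dot\xi=k_Ie$, we obtain almost everywhere
$$-(p+\tau\dot p)u\ge\dot S+(d/2-\tau k_I)e^2+c\tilde y^2,$$
where
$$S=\frac{\tau c}2p^2+\frac{\tau k_P}2e^2+\tau e\tilde\xi+\frac{\tilde\xi^2}{2k_I}-\tau\mu^s\tilde y+c\Psi.$$

The variable $\tilde y=p-e$ is bounded, and the form $\frac{\tau d}4e^2+\tau e\tilde\xi+\frac1{2k_I}\tilde\xi^2$ is positive definite. Hence $S$ is bounded below and radially unbounded in $(e,\tilde\xi)$. By (23), $p$ and $\xi$ are bounded and $e,\tilde y\in L^2$. Barbalat's lemma gives $p\to0$ and $e\to0$. The limits of $\omega$ and $\xi$ follow as in the proof of Theorem 1(i).

*Sharpness.* Take the ring of Lemma 4 with $F'=F$ and common gains. The polynomial $s^2+\lambda(ds+k_I)$ has a root with positive real part if
$$k_I(\operatorname{Im}\lambda)^2>d^2|\lambda|^2\operatorname{Re}\lambda,$$
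by the Routh–Hurwitz criterion for complex quadratics (cf. [6]). As $N\to\infty$, the coefficients $a_{ij}$ and the weights $w_i$ are uniform up to factors $1+o(1)$. Hence $\nu=(1+o(1))\,da\pi^2/N^2$. By (20), the instability condition becomes
$$k_I/d>(1+o(1))\,\nu\,(1+4\pi^2/F^2).$$
Attach one converter with $a'$ fixed and $m'\to\infty$. By (21) the unstable root persists, and $\nu$ converges to its value for the ring. Limits and loads are chosen as in the proof of Theorem 1(ii). ∎

### B. Large-signal convergence under ac power flow

We now use (1) without linearization. Add to the graph a bus $0$ with
$$\dot\theta_0=\omega_g-m_0P_0,\qquad m_0\ge0,$$
where $\omega_g$ is constant. This bus is a stiff grid if $m_0=0$ and an unconstrained droop source otherwise. Lemma 2 remains valid.

Fix $\delta_{ij}\in(0,\pi/2)$, and let $\Theta$ be the set of angles with $|\theta_{ij}|\le\delta_{ij}$ on every line. Define
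$$c_{ij}=b_{ij}\cos\delta_{ij},\qquad \beta_{ij}=\frac{g_{ij}}{b_{ij}}\tan\delta_{ij},\qquad \Lambda(\theta)=2\sum_{\{i,j\}\in\mathcal E}g_{ij}(1-\cos\theta_{ij}).$$
Let $\eta$ and $\kappa$ be nonnegative constants such that
$$\sum c_{ij}\beta_{ij}^2(x_i+x_j)^2\le\eta^2\sum c_{ij}(x_i-x_j)^2\quad\text{whenever }x_0=0,\tag{24}$$
$$\big(\Lambda(\theta)-\Lambda(\theta')\big)^2\le\kappa^2\sum_{i=1}^nm_i\big(P_i(\theta)-P_i(\theta')\big)^2\quad\text{for all }\theta,\theta'\in\Theta.\tag{25}$$
The least $\eta^2$ is a generalized eigenvalue, and $\kappa$ bounds the marginal losses.

**Theorem 4 (Lossy ac networks).** Let $0<\alpha<1$. Suppose that $\theta^s\in\Theta$ satisfies $P_i(\theta^s)=P_i^s$ for $i=1,\dots,n$, where $P^s$ is given by (6) with $\omega_s=\omega_g-m_0P_0(\theta^s)$. If
$$\eta\le\cos\frac{\alpha\pi}2,\qquad m_0\kappa^2<4\sin^2\frac{\alpha\pi}2,$$
then, for all positive limiter gains, every solution of (1) and (8) that stays in $\Theta$ satisfies the conclusions of Theorem 1(i). If $\theta^s$ is interior to $\Theta$, this includes all solutions that start in $\Theta$ with sufficiently small $\rho_0$.

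*Proof.* Let $\vartheta_i=\theta_i-\theta_0$. For $\theta,\theta'\in\Theta$ and $x=\vartheta-\vartheta'$, the mean value theorem, the Cauchy–Schwarz inequality, and (24) give
$$x^{\mathsf T}\big(P(\theta)-P(\theta')\big)\ge(1-\eta)\sum c_{ij}(x_i-x_j)^2.$$
Since $\eta<1$, we have $|\vartheta-\vartheta^s|\le C|p|$ in $\Theta$. It follows that $|\dot\vartheta|+|\dot p|\le C(|p|+|\tilde\xi|)$.

We verify (16) with $w=\mathbb 1$ on any interval $[0,T]$ on which the solution stays in $\Theta$. Let $\Sigma=\sum_{i=1}^np_i$ and $\tilde\Lambda=\Lambda(\theta)-\Lambda(\theta^s)$. Power balance gives $\omega_0-\omega_s=m_0(\Sigma-\tilde\Lambda)$. With $\mathcal B(x,v)=\int_0^T\dot x\,(h*\dot v)\,dt$, we obtain
$$\int_0^T\tilde\omega^{\mathsf T}\mathcal Dp\,dt=\sum_{i=1}^n\mathcal B(\vartheta_i,P_i)+\int_0^Th\,\dot\vartheta^{\mathsf T}p(0)\,dt+m_0\int_0^T(\Sigma-\tilde\Lambda)\mathcal D\Sigma\,dt.\tag{26}$$

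*First term.* Extend all signals as constants outside $[0,T]$. The identity $h(t)=\int_0^\infty h''(r)[r-t]_+dr$ and Fubini's theorem give
$$\mathcal B(x,v)=\int_0^\infty h''(r)\int_{\mathbb R}\int_u^{u+r}\dot x(t)\big(v(t)-v(u)\big)\,dt\,du\,dr.$$
In particular,
$$\|x\|_{\mathcal B}^2:=\mathcal B(x,x)=\frac12\int_0^\infty\!\!\int_{\mathbb R}h''(r)\big(x(u+r)-x(u)\big)^2du\,dr.$$
For $v=f(x)$, the innermost integral equals $\int_{x(u)}^{x(u+r)}\big(f(\zeta)-f(x(u))\big)d\zeta$. Since $h''>0$, it follows that
$$\mathcal B(\theta_{ij},\sin\theta_{ij})\ge\cos\delta_{ij}\,\|\theta_{ij}\|_{\mathcal B}^2,\qquad \|\cos\theta_{ij}\|_{\mathcal B}\le\sin\delta_{ij}\,\|\theta_{ij}\|_{\mathcal B}.$$
The first identity in (15) gives $|\mathcal B(x,v)|\le\|x\|_{\mathcal B}\|v\|_{\mathcal B}/\cos(\alpha\pi/2)$. Using the Cauchy–Schwarz inequality and applying (24) to increments of $\vartheta$, we conclude that
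$$\begin{aligned}\sum_i\mathcal B(\vartheta_i,P_i)&=\sum_{\{i,j\}\in\mathcal E}\Big(b_{ij}\mathcal B(\theta_{ij},\sin\theta_{ij})-g_{ij}\mathcal B(\vartheta_i+\vartheta_j,\cos\theta_{ij})\Big)\\&\ge\Big(1-\frac{\eta}{\cos(\alpha\pi/2)}\Big)\sum_{\{i,j\}\in\mathcal E}c_{ij}\|\theta_{ij}\|^2_{\mathcal B}\ge0.\end{aligned}$$

*Second term.* By Lemma 3(iii), it is at least $-C\rho_0\rho(T)$.

*Third term.* The second identity in (15) gives
$$\Big|\int_0^T\tilde\Lambda\,\mathcal D\Sigma\,dt\Big|\le\frac{\sqrt{\mathcal Q_T(\tilde\Lambda)\mathcal Q_T(\Sigma)}}{\sin(\alpha\pi/2)}.$$
Completing the square bounds the third term below by $-m_0\mathcal Q_T(\tilde\Lambda)/(4\sin^2(\alpha\pi/2))$. By (14) and (25), $\mathcal Q_T(\tilde\Lambda)\le\kappa^2\sum_im_i\mathcal Q_T(p_i)$.

Thus (16) holds with $\gamma=m_0\kappa^2/(4\sin^2(\alpha\pi/2))<1$. Proposition 2 gives $|\vartheta-\vartheta^s|\le C\rho_0$ for as long as the solution stays in $\Theta$, which proves the last claim. For a solution that stays in $\Theta$, it also gives (9), $p\to0$, and $e\to0$. Hence $\vartheta\to\vartheta^s$ and $\omega_0\to\omega_s$. Barbalat's lemma gives $\dot\vartheta\to0$, so $\omega\to\omega_s\mathbb 1$ and $\xi\to\mu^s$. ∎

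### C. Discussion

A converter whose resource is exhausted must cover any overload from storage. By Theorem 2, a linear limiter cannot both keep this energy bounded and be stable on all networks of a given positive affinity. A designer can use the fractional limiter, which needs only a bound on the affinity and draws slowly growing excess energy. Alternatively, the designer can keep the PI limiter and obtain a lower bound on $\nu$ for use in (22).

The results have the following restrictions:

- Theorem 2 does not cover discontinuous or adaptive limiters, or limiters that use additional measurements.
- The integrator in (8) is infinite-dimensional for $\alpha<1$. A rational approximation must give up either exact limiting or stability on the whole class.
- Theorem 3 concerns the back-calculation limiter (8), not the projected limiter (7).
- The conditions of Theorem 4 are sufficient and are not claimed to be sharp.

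## V. Analytical case studies

*Two corridors.* Suppose that power flows through two parallel corridors of short lines, with $R/X$ ratios $0.5$ and $0.1$, across a total angle of $0.35$ rad. By (3), $F\approx2(0.5-0.1)\cdot0.35=0.28$. Then $\alpha^\star\approx0.97$, and (22) allows $k_I/d$ up to about $500\nu$. Thus a PI limiter has a wide margin unless the network synchronizes very slowly. The order $\alpha=0.9$ covers every linearized network with affinity up to $0.99$, whatever its size and strength.

*Long rings.* Weak lines within the ring are not needed for instability. Fix $a$ and $\beta>0$ in (19) and let $N\to\infty$. Then $\lambda=-\imath\pi a\beta/N+O(N^{-2})$. By the criterion used in the proof of Theorem 3, the ring of limited converters is unstable once $k_I$ exceeds a threshold of order $N^{-2}$.

*An ac feeder.* Consider $n$ identical lines in series from a stiff grid, with common $\delta_{ij}=\delta$ and $\beta_{ij}=\beta$. The Cauchy–Schwarz inequality gives
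$$(x_i+x_{i-1})^2\le(4i-3)\sum\nolimits_l(x_l-x_{l-1})^2.$$
Hence (24) holds with $\eta=\sqrt2\,n\beta$. The same value is valid for a loop formed by two such feeders. For $R/X=0.2$ and $n\tan\delta\le0.5$, we have $\eta<0.142<\cos(0.45\pi)$. The inequalities of Theorem 4 therefore hold with $\alpha=0.9$ for every $n$ and all gains.

## VI. Conclusions and Outlook

The guarantee of stability for all networks and all gains extends from lossless to lossy linearized networks of affinity at most $F$ exactly when the limiter (8) integrates to an order of at most $1-\frac2\pi\arctan\frac F{2\pi}$. The same exponent bounds how quickly any linear limiter that is stable on this class can clear an overload. For the PI limiter with back-calculation, the guarantee is replaced by a sharp gain bound in terms of the affinity and the synchronization rate. The fractional multiplier also gives large-signal convergence for lossy ac networks within prescribed angle bounds, without an energy function. It remains open how voltage dynamics, line dynamics, and measurement filters change the exponent, and whether the unconstrained source can be removed from Theorem 4.

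## References

[1] W. Du, R. H. Lasseter, and A. S. Khalsa, "Survivability of autonomous microgrid during overload events," *IEEE Trans. Smart Grid*, vol. 10, no. 4, 2019.

[2] A. Iraniparast and D. Groß, "Networked dynamics with application to frequency stability of grid-forming power-limiting droop control," arXiv:2411.05763, 2024.

[3] A. Iraniparast and D. Groß, "Stability and convergence of multi-converter systems using projection-free power-limiting droop control," arXiv:2602.16036, 2026.

[4] H.-D. Chiang, "Study of the existence of energy functions for power systems with losses," *IEEE Trans. Circuits Syst.*, vol. 36, no. 11, 1989.

[5] F. Dörfler and F. Bullo, "Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators," *SIAM J. Control Optim.*, vol. 50, no. 3, 2012.

[6] W. Yu, G. Chen, and M. Cao, "Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems," *Automatica*, vol. 46, no. 6, 2010.

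[7] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[8] Y. Cao, Y. Li, W. Ren, and Y. Chen, "Distributed coordination of networked fractional-order systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 40, no. 2, 2010.

[9] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, no. 3, 2014.

[10] N. Ohga, S. Ito, and A. Kolchinsky, "Thermodynamic bound on the asymmetry of cross-correlations," *Phys. Rev. Lett.*, vol. 131, 077101, 2023.

[11] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, 1968.

[12] V. Vergara and R. Zacher, "Optimal decay estimates for time-fractional and other nonlocal subdiffusion equations via energy methods," *SIAM J. Math. Anal.*, vol. 47, no. 1, 2015.

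[13] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[14] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, no. 10, 1985.

[15] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
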